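\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{myproof}{\emph{Proof:}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\err}{\tilde{\theta}}
\allowdisplaybreaks

\title{\LARGE \bf Gain and error bounds of least-mean-squares algorithms with reshuffled data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent design vectors, second- and fourth-order moments determine the largest constant gain at which the least-mean-squares (LMS) algorithm is mean-square stable. Stored data, however, are usually processed in passes, each in a fresh random order. We prove that, for every data set, this reshuffled algorithm is mean-square stable at all gains below one sixth of the critical gain computed from the sample moments. The factor does not depend on the dimension, the sample size or the conditioning, and single updates may be arbitrarily expansive. We also obtain a convergence rate and error bounds for arbitrary residuals, and we extend the stability result, with an absolute constant, to every block size. Exact examples show that the factor cannot be raised to one, and that no positive factor exists when one order is reused.
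\end{abstract}

\section{Introduction}

The choice of a constant gain is the basic design problem for least-mean-squares (LMS) algorithms \cite{widrow}. For independent design vectors, the exact mean-square stability limit is known for Gaussian data \cite{feuer}, for general distributions \cite{defossez}, and for block (mini-batch) updates \cite{jain,mulayoff}. The same limit is used to explain which minima stochastic gradient descent can reach \cite{wu} and how close the training of large models is to instability \cite{meterez}. Liu and Clark \cite{liuclark} expressed the gain condition as a linear matrix inequality in the fourth-order moments. They evaluated it on the sample moments of a measured data set and then ran LMS through those measurements. Their proof needs each design vector to be independent of the current error, which corresponds to drawing the stored samples with replacement. A pass through the data does not have this property.

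Whether such a gain bound remains valid without replacement has, to our knowledge, been open. Recht and R\'e \cite{recht} conjectured matrix inequalities under which sampling without replacement is never worse, but their conjecture is false \cite{lai,desa}. Let $n$ be the sample size and $L$ the largest squared norm of a design vector. Applied to LMS, the analyses of random reshuffling in \cite{ying,mishchenko} need gains of order at most $1/(nL)$. Recent work shows an advantage over independent sampling for gains up to order $n^{-1/2}$ \cite{whywhen}, and convergence for all gains below $2/L$ \cite{zliu}. In all of these ranges every update is nonexpansive. The fourth-moment limit can exceed $2/L$ by a factor of order $\sqrt n$, and stability then depends on a balance between expanding and contracting updates. We show that reshuffling preserves this balance on every data set, at the cost of an absolute constant in the gain.

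Section \ref{sec:bounds} proves the gain and error bounds, first for single samples and then for blocks. Section \ref{sec:examples} gives examples that limit possible improvements, and Section \ref{sec:conclusion} lists the remaining questions.

\section{Error Bounds of Reshuffled LMS}
\label{sec:bounds}

Let $(h_i,z_i)$, $i=1,\dots,n$, be fixed design vectors and scalar outputs, with the $h_i$ not all zero. The LMS recursion with gain $a>0$ and deterministic initial estimate $\hat\theta_0$ is
\begin{equation}
\hat\theta_k=\hat\theta_{k-1}-a\,h_{i_k}\big(h_{i_k}^T\hat\theta_{k-1}-z_{i_k}\big).
\end{equation}
In \emph{reshuffled LMS}, the successive groups of $n$ indices $i_k$, called passes, are independent uniform permutations of $\{1,\dots,n\}$.

Let $\theta^*$ be the least-squares solution nearest to $\hat\theta_0$, and define
\[
\epsilon_i=z_i-h_i^T\theta^*,\qquad H_i=h_ih_i^T,\qquad
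R=\frac1n\sum_iH_i,\qquad \Gamma=\frac1n\sum_i\epsilon_i^2H_i .
\]
No statistical assumption is made on the residuals $\epsilon_i$. The error $\err_k=\hat\theta_k-\theta^*$ satisfies
\begin{equation}
\err_k=(I-aH_{i_k})\err_{k-1}+a\epsilon_{i_k}h_{i_k}.
\end{equation}
It stays in the range of $R$, which we identify with $\mathbb R^m$, so design vectors with linearly dependent elements are allowed. Let $\lambda>0$ and $\lambda_{\max}$ be the extreme eigenvalues of $R$ on this space. We write $X_k=\E[\err_k\err_k^T]$ and $\|\cdot\|_F$ for the Frobenius norm, so that $\E\|\err_k\|^2\le\sqrt m\,\|X_k\|_F$.

Define $a_*$ as the largest number $a$ such that
\begin{equation}
a\sum_iH_i\otimes H_i\preceq\sum_i(H_i\otimes I+I\otimes H_i).
\label{eq:critical}
\end{equation}
This is the mean-square critical gain when the indices are drawn independently \cite{defossez,mulayoff}. Every gain admitted by the inequality of \cite{liuclark} with sample moments is at most $a_*$; see Remark \ref{rem:lmi}. Below, $c$ and $C$ are positive absolute constants that may change from line to line, and $\sym M=(M+M^T)/2$.

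\begin{thm}
\label{thm:main}
Let $0<a<a_*/6$ and $\delta=1-\sqrt{6a/a_*}$, and let $k$ be a multiple of $n$. If all residuals vanish, reshuffled LMS satisfies
\begin{equation}
\|X_k\|_F\le e^{-2\delta a\lambda k}\|\err_0\|^2 .
\label{eq:rate}
\end{equation}
For arbitrary residuals,
\begin{equation}
\|X_k\|_F\le 2e^{-2\delta a\lambda k}\|\err_0\|^2
+\frac{Ca}{\delta\lambda}\Big(\|\Gamma\|_F+\tr\big[\Gamma(I+anR)^{-1}\big]\Big).
\label{eq:error}
\end{equation}
\end{thm}

\begin{myproof}
Put $A_i=aH_i$, $A=\sum_iA_i$, $\Lambda=an\lambda$ and $g_i=a\epsilon_ih_i$. Then $A\succeq\Lambda I$, and the normal equations give $\sum_ig_i=0$. Fix $r\in[a/a_*,1/6)$. By \eqref{eq:critical},
\begin{equation}
\sum_iA_i\otimes A_i\preceq r(A\otimes I+I\otimes A).
\label{eq:slack}
\end{equation}
Testing this inequality on $x\otimes x$ gives
\begin{equation}
\sum_i(x^TA_ix)^2\le 2r\,x^TAx\qquad\text{for all unit vectors }x.
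\label{eq:weak}
\end{equation}
We will dominate a pass by a larger linear system driven by white noise, and then show that this system dissipates energy.

\emph{Step 1: comparison with white noise.}
Give the samples independent uniform times $t_i\in[0,1]$ and process them in increasing order of time. Sample $i$ acts on the vector $(\err,1)$ by $I-\bar A_i$, where
$\bar A_i=\left[\begin{smallmatrix}A_i&-g_i\\0&0\end{smallmatrix}\right]$.
For $t\in[0,1]$ and integrators $Y=(Y_1,\dots,Y_n)$, define
\begin{equation}
\Phi_t(Y)=\sum_{l=0}^n(-1)^l\sum_{i_1,\dots,i_l\ \rm distinct}\bar A_{i_l}\cdots\bar A_{i_1}
\int_{0<s_1<\dots<s_l\le t}dY_{i_1}(s_1)\cdots dY_{i_l}(s_l).
\label{eq:words}
\end{equation}
For $Y_i(s)=\mathbf 1\{t_i\le s\}$, this is the expanded product of the updates made up to time $t$. We compare it with $\Phi_t(Y^W)$, where $Y^W_i(s)=s+W_i(s)$ and the $W_i$ are independent Brownian motions.

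Fix vectors $x,y$ and split each $dY_i$ into $ds$ and $dY_i-ds$. Since the indices in \eqref{eq:words} are distinct, both choices of integrator give
\[
y^T\Phi_t(Y)x=\sum_{S\subseteq\{1,\dots,n\}}\int_{[0,1]^S}F_S\prod_{i\in S}\big(dY_i(s_i)-ds_i\big)
\]
with the same bounded deterministic functions $F_S$. For $Y^W$ the terms are orthogonal Wiener integrals, with second moments $\|F_S\|_{L^2}^2$. For the uniform times, the term $S$ equals $\prod_{i\in S}(I-\E_i)\,F_S((t_i)_{i\in S})$, where $\E_i$ integrates out $t_i$. These terms are also mutually orthogonal. Each is an orthogonal projection of $F_S((t_i)_{i\in S})$, so its second moment is at most $\|F_S\|_{L^2}^2$. Hence
\begin{equation}
\E\big[\Phi_t(Y)Q\,\Phi_t(Y)^T\big]\preceq\E\big[\Phi_t(Y^W)Q\,\Phi_t(Y^W)^T\big]\qquad\text{for all }Q\succeq0 .
\label{eq:compare}
\end{equation}

Let $\theta^W(t)$, $t\ge0$, start at $\err_0$ and evolve in each unit interval by an independent copy of $\Phi_\cdot(Y^W)$, acting on $(\theta^W,1)$. Both sides of \eqref{eq:compare} are monotone in $Q$. By induction over the passes, the second-moment matrix of the LMS error at time $t$ is dominated by that of $\theta^W(t)$. The Frobenius norm is monotone on positive semidefinite matrices, so it suffices to bound $\theta^W$.

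\emph{Step 2: a state-space representation.}
Let $\mathcal F=(\mathbb R^2)^{\otimes n}$. Index its standard basis $e_S$ by the set $S$ of factors that are in the second basis state, and put $\Omega=e_\emptyset$. For $u\in\mathbb R$ define
\[
Z(u)=\begin{bmatrix}1&e^u\\-e^{-u}&-1\end{bmatrix},\qquad
\nu=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
\]
Let $Z_i(u)$ and $\nu_i$ act on the $i$th factor of $\mathcal F$, and let $N=\sum_i\nu_i$, so that $Ne_S=|S|e_S$. The matrix $Z(u)$ has rank one, square zero and norm $2\cosh u$. Moreover,
\begin{equation}
Z_i(u)=e^{-uN}Z_i(0)e^{uN},\qquad
\big\langle\Omega,Z_{i_l}(0)\cdots Z_{i_1}(0)\Omega\big\rangle=\mathbf 1\{i_1,\dots,i_l\text{ are distinct}\}.
\label{eq:distinct}
\end{equation}
On tensor products we omit identity factors from $A$ and $N$.

During one pass, consider the It\^o equation in $\mathbb R^m\otimes\mathcal F$,
\[
d\psi=-\sum_i\big[(A_i\otimes Z_i(0))\psi-g_i\otimes Z_i(0)\Omega\big]\,dY_i^W,\qquad \psi(0)=\theta^W(0)\otimes\Omega .
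\]
Its Picard series terminates. By \eqref{eq:words} and \eqref{eq:distinct}, the $\Omega$-component of $\psi(t)$ is $\theta^W(t)$.

Replace $\psi(t)$ by $e^{-u(t)N}\psi(t)$, for a continuously differentiable function $u$. This changes neither the initial condition nor the $\Omega$-component. The equation becomes
\begin{equation}
d\psi=(-G\psi+f)\,dt-\sum_i(K_i\psi-f_i)\,dW_i,
\label{eq:sde}
\end{equation}
where
\[
K_i=A_i\otimes Z_i(u),\qquad G=\sum_iK_i+u'N,\qquad
f_i=g_i\otimes(\Omega-e^{-u}e_{\{i\}}),\qquad
f=\sum_if_i=-e^{-u}\sum_ig_i\otimes e_{\{i\}} .
\]
The last equality uses $\sum_ig_i=0$. At the end of each pass we project $\psi$ orthogonally onto $\mathbb R^m\otimes\Omega$ and restart \eqref{eq:sde}.

\emph{Step 3: dissipation.}
We have $\sym Z(u)\succeq(1-\sinh|u|)I-2\nu$. The operator $\sum_iA_i\otimes\nu_i$ is block diagonal, and its block at $e_S$ is $\sum_{i\in S}A_i$. For a unit vector $x$ and any $\gamma>0$, Cauchy--Schwarz and \eqref{eq:weak} give
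\[
2\sum_{i\in S}x^TA_ix\le2\sqrt{2r|S|\,x^TAx}\le\gamma\,x^TAx+\frac{2r}{\gamma}|S| .
\]
Since each $A_i\succeq0$, it follows that
\begin{equation}
\sym\sum_iA_i\otimes Z_i(u)\succeq(1-\sinh|u|-\gamma)A-\frac{2r}{\gamma}N .
\label{eq:key}
\end{equation}

We choose $u$ so that the term $u'N$ in $G$ pays for the last term. Put $\rho=\sqrt r$ and $u=\rho s$, where
\[
s(0)=-1,\qquad s'=\frac{10}{8-6|s|}.
\]
Then $s(1)=1$. Taking $\gamma=\gamma_s:=\rho(8-6|s|)/5=2r/u'$ in \eqref{eq:key} gives
\begin{equation}
\sym G\succeq(1-\sinh|u|-\gamma_s)A .
\label{eq:G1}
\end{equation}
Taking $\gamma=5\gamma_s/4$ instead, and using $\sinh|u|\le1.03\rho|s|$ and $u'\ge5\rho/4$, gives
\begin{equation}
\sym G\succeq(1-2\rho)A+\frac\rho4N .
\label{eq:G2}
\end{equation}

\emph{Step 4: vanishing residuals.}
In this case $Q=\E[\psi\psi^T]$ solves $Q'=\mathcal L(Q)$, where
\[
\mathcal L(Q)=-GQ-QG^T+\sum_iK_iQK_i^T .
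\]
After the tensor factors are reordered, the map $Q\mapsto K_iQK_i^T$ is $(A_i\otimes A_i)\otimes(Z_i(u)\otimes Z_i(u))$. The matrix $Z(u)\otimes Z(u)$ has rank one, square zero and norm $4\cosh^2u$. Its symmetric part therefore has eigenvalues $0$ and $\pm2\cosh^2u$. By \eqref{eq:slack}, for symmetric $Q$ and the Frobenius inner product,
\[
\Big\langle Q,\sum_iK_iQK_i^T\Big\rangle\le4r\cosh^2u\;\tr(QAQ).
\]
Now consider
\[
\frac{\sinh|u|+\gamma_s+2r\cosh^2u}{\rho}
=\frac{\sinh(\rho|s|)}{\rho}+\frac{8-6|s|}{5}+2\rho\cosh^2(\rho s).
\]
This expression is increasing in $\rho$ and convex in $|s|$. At $\rho=6^{-1/2}$ it is below $2.42$ for $s=0$ and below $2.39$ for $|s|=1$, so it is always less than $\sqrt6$. Together with \eqref{eq:G1}, this yields
\begin{equation}
\langle Q,\mathcal L(Q)\rangle\le-2(1-\sqrt{6r})\tr(QAQ).
\label{eq:energy}
\end{equation}
Take $r=a/a_*$. Since $\tr(QAQ)\ge\Lambda\|Q\|_F^2$, a pass multiplies $\|Q\|_F$ by at most $e^{-2\delta\Lambda}$. The projection at the end of the pass does not increase this norm. This proves \eqref{eq:rate}.

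\emph{Step 5: arbitrary residuals.}
By linearity and $(x+y)(x+y)^T\preceq2xx^T+2yy^T$, it remains to treat $\err_0=0$. Take $r=\max(a/a_*,1/8)$. Then $1-\sqrt{6r}\ge\delta/8$, and \eqref{eq:G2} gives $\sym G\succeq(A+N)/12$.

We use the following form of Cauchy--Schwarz. If $P_i\succeq0$, $P=\sum_iP_i$ and $\|U_i\|\le\kappa$, then
\begin{equation}
\Big|\Big\langle x,\sum_i(P_i\otimes U_i)y\Big\rangle\Big|\le\kappa\,\langle x,Px\rangle^{1/2}\langle y,Py\rangle^{1/2}.
\label{eq:cs}
\end{equation}

Let $\mu$ and $V$ be the mean and covariance of $\psi$, and put
\[
\beta_1=\sum_ig_i^T(A+I)^{-1}g_i=a^2n\tr[\Gamma(I+anR)^{-1}],\qquad
\beta_2=\Big\|\sum_ig_ig_i^T\Big\|_F=a^2n\|\Gamma\|_F .
\]
We have $\mu'=-G\mu+f$ and $\langle f,(A+N)^{-1}f\rangle=e^{-2u}\beta_1$. Young's inequality gives
$(\|\mu\|^2)'\le-c\langle\mu,A\mu\rangle+C\beta_1$. Set $D=\|\mu\|^2\langle\mu,A\mu\rangle$. Since $D\ge\Lambda\|\mu\|^4$,
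\begin{equation}
(\|\mu\|^4)'\le-cD+C\beta_1^2/\Lambda .
\label{eq:mean}
\end{equation}

The covariance satisfies
\[
V'=\mathcal L(V)+\sum_i(K_i\mu-f_i)(K_i\mu-f_i)^T
\preceq\mathcal L(V)+2\sum_iK_i\mu\mu^TK_i^T+2\sum_if_if_i^T .
\]
By \eqref{eq:cs} with $P_i=A_i\otimes A_i$, and by \eqref{eq:slack},
\[
\Big\langle V,\sum_iK_i\mu\mu^TK_i^T\Big\rangle\le C\tr(VAV)^{1/2}D^{1/2}.
\]
Also $\|\sum_if_if_i^T\|_F^2=\sum_{i,j}(f_i^Tf_j)^2\le C\sum_{i,j}(g_i^Tg_j)^2=C\beta_2^2$. Pair the covariance inequality with $V\succeq0$, and apply \eqref{eq:energy} and Young's inequality. This gives
\begin{equation}
(\|V\|_F^2)'\le-c\delta\Lambda\|V\|_F^2+\frac{C}{\delta}D+\frac{C\beta_2^2}{\delta\Lambda}.
\label{eq:cov}
\end{equation}

For a large absolute constant $C_1\ge1$, let $J=\|V\|_F^2+C_1\delta^{-1}\|\mu\|^4$. By \eqref{eq:mean} and \eqref{eq:cov},
\[
J'\le-c\delta\Lambda J+\frac{C(\beta_1+\beta_2)^2}{\delta\Lambda}.
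\]
The function $J$ starts at zero and does not increase at the projections. Hence, at all times,
\[
\|\E[\psi\psi^T]\|_F\le2\sqrt J\le\frac{C(\beta_1+\beta_2)}{\delta\Lambda},
\]
which proves \eqref{eq:error}.
\end{myproof}

The simpler condition of \cite[Corollary 2]{liuclark}, in which the Lyapunov matrix is the identity, also transfers. It gives Euclidean error bounds without the factor $\sqrt m$, and a bound on the prediction error that does not involve $\lambda$.

\begin{corollary}
\label{cor:identity}
Let $a_I$ be the largest $a$ such that $\frac an\sum_iH_i^2\preceq2R$. If $0<a\le a_I/16$ and $k$ is a positive multiple of $n$, reshuffled LMS satisfies
\begin{align}
\E\|\err_k\|^2&\le e^{-a\lambda k/4}\|\err_0\|^2+\frac{92\,a\tr\Gamma}{\lambda},\label{eq:euclid}\\
\frac1k\sum_{j=0}^{k-1}\E\big[\err_j^TR\,\err_j\big]&\le\frac{8\|\err_0\|^2}{ak}+184\,a\tr\Gamma .\label{eq:risk}
\end{align}
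\end{corollary}

\begin{myproof}
Here $\sum_iA_i^2\preceq A/8$, so \eqref{eq:weak} holds with $r=1/16$. Steps 1--3 use no other condition on the gain. With $\rho=1/4$ we have
\[
\sym G\succeq\tfrac12A+\tfrac1{16}N,\qquad
\sum_iK_i^TK_i\preceq4\cosh^2(\tfrac14)\sum_iA_i^2\preceq0.532\,A,\qquad e^{-2u}\le1.65 .
\]
Since $Nf=f$, we have $2\langle\psi,f\rangle\le\frac18\langle\psi,N\psi\rangle+8\|f\|^2$. Also $\|K_i\psi-f_i\|^2\le1.4\|K_i\psi\|^2+3.5\|f_i\|^2$. It\^o's formula for \eqref{eq:sde} therefore gives
\begin{equation}
\frac{d}{dt}\E\|\psi\|^2\le-\tfrac14\E\langle\psi,A\psi\rangle+23\,a^2n\tr\Gamma .
\label{eq:ito}
\end{equation}
This and Step 1 imply \eqref{eq:euclid}.

The number of samples used by time $t$ of a pass is binomial with parameters $n$ and $t$, and is independent of their order. Its distribution, integrated over $t\in[0,1]$, is uniform on $\{0,\dots,n\}$. Integrating \eqref{eq:ito} over $k/n$ passes and applying Step 1 gives
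\[
\frac{an}{n+1}\sum_{j<k}\E[\err_j^TR\,\err_j]\le4\|\err_0\|^2+92\,a^2k\tr\Gamma ,
\]
and \eqref{eq:risk} follows.
\end{myproof}

We now turn to block updates. Let $n=bT$ with integers $b,T\ge2$. In \emph{reshuffled block LMS}, each fresh permutation is cut into $T$ consecutive blocks of size $b$. A block $\mathcal I$ produces the update
\[
\hat\theta\mapsto\hat\theta-\frac ab\sum_{i\in\mathcal I}h_i(h_i^T\hat\theta-z_i).
\]
If the blocks are instead independent uniform $b$-subsets, the critical gain $a_b$ is the largest $a$ such that \cite{mulayoff}
\begin{equation}
a\Big[\frac pn\sum_iH_i\otimes H_i+(1-p)R\otimes R\Big]\preceq R\otimes I+I\otimes R,\qquad p=\frac{n-b}{b(n-1)} .
\label{eq:blockcritical}
\end{equation}

\begin{thm}
\label{thm:block}
There is an absolute constant $c_0>0$ with the following property. If $0<a\le c_0a_b$, then reshuffled block LMS has bounded mean-squared error for arbitrary residuals. If the residuals vanish and the number $k$ of block updates is a multiple of $T$, then
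\[
\|X_k\|_F\le e^{-a\lambda k/4}\|\err_0\|^2 .
\]
\end{thm}

\begin{myproof}
Since $p\ge1/(2b)$, we have $a_b\le2ba_*$. Testing \eqref{eq:blockcritical} on $x\otimes x$, with $x$ a top eigenvector of $R$, gives $a_b\le2/\lambda_{\max}$. Put $r=2c_0$, $A_i=(a/b)H_i$, $A=\sum_iA_i=aTR$ and $\Lambda=aT\lambda$. Then \eqref{eq:slack} and \eqref{eq:key} hold, and $\Lambda I\preceq A\preceq rT\,I$.

Let $\Phi$ be the linear part of one pass. It suffices to prove
\begin{equation}
\|\E[\Phi Q\Phi^T]\|_F\le e^{-\Lambda/4}\|Q\|_F\qquad\text{for }Q\succeq0 .
\label{eq:blockgoal}
\end{equation}
Indeed, the rate follows by iteration. For boundedness, $\|\E[xx^T]\|_F^{1/2}$ is a norm on random vectors, because it is the supremum of $(\E[x^TPx])^{1/2}$ over $P\succeq0$ with $\|P\|_F=1$. A pass contracts this norm by \eqref{eq:blockgoal}, and the residuals add a bounded vector.

\emph{Step 1: a bounded random gain.}
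Write $(n)_l=n!/(n-l)!$. We claim that for each integer $1\le d\le2n/3$ there is a random variable $\xi\in[1/4,36]$ with
\begin{equation}
\E\,\xi^l=n^l/(n)_l\qquad(0\le l\le d).
\label{eq:moments}
\end{equation}
Put $\alpha=n-d\ge n/3$. The $d$-point Gauss--Laguerre rule for the weight $x^\alpha e^{-x}$ has positive weights $w_j$ and is exact up to degree $2d-1$. Its nodes $x_j$ are the eigenvalues of the Jacobi matrix \cite{golub}. That matrix is $UU^T$, where $U$ is lower bidiagonal with $U_{jj}=\sqrt{\alpha+j}$ for $j\le d$ and $U_{j+1,j}=\sqrt j$ for $j<d$.

We have $\|U\|\le2\sqrt n$, and Gershgorin's theorem gives
\[
\sym U\succeq\min_{j\le d}\big(\sqrt{\alpha+j}-\sqrt j\big)I\succeq\frac{\sqrt n}{6}I .
\]
Hence $n/36\le x_j\le4n$. Exactness gives $\sum_jw_jx_j^{d-l}=(n-l)!$ for $0\le l\le d$. The variable that equals $n/x_j$ with probability $w_jx_j^d/n!$ therefore satisfies \eqref{eq:moments}.

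\emph{Step 2: an exact formula for a pass.}
On $\mathbb R^m\otimes\mathbb R^m\otimes\mathcal F$ define
\[
\mathcal A_1=\sum_iA_i\otimes I\otimes Z_i(u),\qquad
\mathcal A_2=\sum_iI\otimes A_i\otimes Z_i(u),\qquad
\mathcal C=\sum_iA_i\otimes A_i\otimes Z_i(u).
\]
With $\tau=\xi/T$, put
\[
F(u)=I-\tau(\mathcal A_1+\mathcal A_2)+\tau\mathcal E,\qquad
\mathcal E=\kappa_1\mathcal C+\kappa_2\tau\mathcal A_1\mathcal A_2 .
\]

Suppose that $b\ge3$, and take $d=2T$ and $(\kappa_1,\kappa_2)=(1,1-1/b)$. A block $\mathcal I$ contributes to $\Phi\otimes\Phi$ the factor
\[
I-\sum_{i\in\mathcal I}(A_i\otimes I+I\otimes A_i-A_i\otimes A_i)+\sum_{i,j\in\mathcal I,\ i\ne j}A_i\otimes A_j .
\]
A term of the expanded product assigns $l\le2T$ distinct samples to specified blocks, with at most two in each block. If $q$ blocks receive two samples, this assignment has probability
\[
\frac{b^l(1-1/b)^q}{(n)_l}=(1-1/b)^q\,\E\,\tau^l .
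\]
By \eqref{eq:distinct}, it follows that
\begin{equation}
\E[\Phi\otimes\Phi]=\E_\xi\big\langle\Omega,\underbrace{F(0)\cdots F(0)}_{T\text{ factors}}\Omega\big\rangle ,
\label{eq:blockformula}
\end{equation}
where the inner product is taken in $\mathcal F$ only.

If $b=2$, choose one member $i$ of each block uniformly and independently, and let $\Phi'$ be the product of the matrices $I-2A_i$. Then $\Phi$ is a conditional expectation of $\Phi'$, so $\E[\Phi Q\Phi^T]\preceq\E[\Phi'Q\Phi'^T]$. The chosen members form a uniform sample without replacement. The same expansion gives \eqref{eq:blockformula} for $\Phi'$, with $d=T$ and $(\kappa_1,\kappa_2)=(2,0)$. In both cases it remains to bound the norm of the right-hand side of \eqref{eq:blockformula}.

\emph{Step 3: discrete dissipation.}
Let $0\le u\le1/8$, $B=A\otimes I+I\otimes A$ and $\|x\|_B^2=\langle x,Bx\rangle$. Then
$2\Lambda\|x\|^2\le\|x\|_B^2\le2rT\|x\|^2$. By \eqref{eq:cs},
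\[
\|\mathcal A_jx\|+\|\mathcal A_j^Tx\|\le C\sqrt{rT}\,\|x\|_B\qquad(j=1,2).
\]
Using also \eqref{eq:slack} and $\tau T\le36$, we obtain, for $r\le1$,
\[
|\langle x,\mathcal Ey\rangle|\le Cr\|x\|_B\|y\|_B,\qquad
\|(F(u)-I)x\|^2\le Cr\tau\|x\|_B^2 .
\]
Inequality \eqref{eq:key} with $\gamma=1/4$, applied to each of the first two factors, gives
$\sym(\mathcal A_1+\mathcal A_2)\succeq0.6B-16rN$. Therefore
\[
\|F(u)x\|^2\le\|x\|^2-(1.2-Cr)\tau\|x\|_B^2+\frac{Cr}{T}\langle x,Nx\rangle .
\]
Note that $2\tau\Lambda\le72r$. If $r$ is a sufficiently small absolute constant, the right-hand side is at most
\[
(1-2\tau\Lambda)\Big\langle x,\Big(I+\frac{N}{4T}\Big)x\Big\rangle
\le e^{-2\tau\Lambda}\|e^{N/(8T)}x\|^2 .
\]
Thus $\|F(u)e^{-N/(8T)}\|\le e^{-\tau\Lambda}$.

Set $u_j=j/(8T)$. By \eqref{eq:distinct}, $F(u_j)e^{-N/(8T)}=e^{-u_jN}F(0)e^{u_{j-1}N}$. The product of these operators over $j=T,\dots,1$ telescopes. Since $N\Omega=0$, its $\Omega$-entry is the one in \eqref{eq:blockformula}. That entry has norm at most $e^{-T\tau\Lambda}=e^{-\xi\Lambda}\le e^{-\Lambda/4}$, which proves \eqref{eq:blockgoal}.
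\end{myproof}

The following remarks and Table \ref{tab:compare} relate these results to earlier conditions.

\begin{remark}
\label{rem:lmi}
Let $\mathcal T(P)=\frac1n\sum_i(I-aH_i)P(I-aH_i)$. With sample moments, the condition of \cite[Theorem 1]{liuclark} implies $\mathcal T(P)\preceq P$ for some $P\succ0$. Products of independent updates then have bounded second moments, so the powers of the symmetric operator $\mathcal T$ are bounded. Hence $\mathcal T\preceq I$, which is \eqref{eq:critical}. Theorem \ref{thm:main} therefore applies to every gain below one sixth of a gain certified in this way.
\end{remark}

\begin{remark}
We have $\|\mathcal T\|\ge(1-a\lambda)^2$ and $a\lambda\le2a/a_*$. The mean-square decay exponent of independent sampling is therefore at most $2a\lambda(1+O(a/a_*))$. By \eqref{eq:rate}, reshuffling attains this exponent up to a factor $1-O(\sqrt{a/a_*})$, uniformly over all data sets. This is an approximate substitute for the comparison conjectured in \cite{recht}, and it does not require the factors $I-aH_i$ to be positive or contractive.
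\end{remark}

\begin{remark}
The proofs use $H_i\succeq0$ but never the rank of $H_i$. They therefore cover stochastic gradient descent on any finite sum of nonnegative convex quadratics. Also, \eqref{eq:blockcritical} gives $1/a_b\le1/(ba_*)+\lambda_{\max}/2$. By Theorem \ref{thm:block}, the guaranteed gain under reshuffling thus grows linearly in $b$ until it reaches the order $1/\lambda_{\max}$, as it does for independent blocks \cite{jain}. By contrast, if the data contain $b$ copies of the longest design vector, all possible block updates are nonexpansive only for $a\le2/L$.
\end{remark}

\begin{table}[htbp]
\centering
\caption{Gain conditions for LMS on stored data, with $L=\max_i\|h_i\|^2$.}
\label{tab:compare}
\begin{tabular}{lll}
\hline
Sampling & Gain condition & Reference\\
\hline
Independent & $a<a_*$ (exact limit) & \cite{defossez,mulayoff}\\
Reshuffled & $a$ of order at most $1/(nL)$ & \cite{ying,mishchenko}\\
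Reshuffled & $a<2/L$ & \cite{zliu}\\
Reshuffled & $a<a_*/6$ & Theorem \ref{thm:main}\\
Reshuffled blocks & $a\le c_0a_b$ & Theorem \ref{thm:block}\\
One order, reused & no fixed fraction of $a_*$ suffices & Example \ref{ex:fixed}\\
\hline
\end{tabular}
\end{table}

One always has $a_*\ge2/L$. Theorem \ref{thm:main} enlarges the range of stable gains when $a_*>12/L$; otherwise its contribution is the rate and the error bound.

Several ingredients of the proofs are classical. The orthogonal expansion behind \eqref{eq:compare} is Hoeffding's \cite{hoeffding}. Commuting square-zero variables are a standard device for excluding repeated indices \cite{schott}, and time-dependent exponential weights are used in energy estimates for evolution equations \cite{foias}. The additional step here is the choice of $Z(0)$ with a diagonal symmetric part. It reduces the memory of a pass to partial sums $\sum_{i\in S}A_i$, which the fourth-moment condition controls through \eqref{eq:key}.

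\section{Numerical examples}
\label{sec:examples}

Both examples are computed exactly, with $a=1$ and zero residuals. For LMS, condition \eqref{eq:critical} is equivalent to
\begin{equation}
a\sum_i(h_i^TQh_i)^2\le2\sum_i\|Qh_i\|^2\qquad\text{for all symmetric }Q .
\label{eq:test}
\end{equation}
In the plane we write $Q=\left[\begin{smallmatrix}x&y\\y&z\end{smallmatrix}\right]$. The first example shows that some loss in the gain is unavoidable.

\begin{example}
\label{ex:loss}
Let $h_1=(1,1)$, $h_2=(1,-1)$, $h_3=(0,\sqrt{0.1})$ and $h_4=(\sqrt{2.08},0)$. Then $a_*>1$, but reshuffled LMS with gain $1$ diverges almost surely from $\err_0=(1,0)$.
\end{example}

The right side of \eqref{eq:test} minus the left side is
\[
1.8336\,x^2-4xz+2.19\,z^2+4.36\,y^2 .
\]
This form is positive definite because $1.8336\times2.19>4$. Hence $a_*>1$.

The first two updates exchange the coordinate axes up to sign. The other two are $\operatorname{diag}(1,0.9)$ and $\operatorname{diag}(-1.08,1)$. Every pass therefore returns the error to the first axis. Its length is multiplied by $1.08$ if sample 4 is not between samples 1 and 2, which has probability $2/3$. It is multiplied by $0.9$ if sample 3 is between them, which has probability $1/3$. The mean logarithmic growth per pass is $\frac13\log(1.08^2\times0.9)>0$, and the strong law of large numbers gives exponential divergence.

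The second example shows that the order must be renewed.

\begin{example}
\label{ex:fixed}
Let $0<\eta<1$. Take $h_{1,2}=(\sqrt\eta,\pm2/\sqrt\eta)$, followed by $M=\lceil64/\eta^4\rceil$ copies of $(0,\sqrt\eta)$. Then $a_*\ge1/\eta$, but LMS with gain $1$ is exponentially unstable when this order is repeated.
\end{example}

Here
\[
\sum_i(h_i^TQh_i)^2=2(\eta x+4z/\eta)^2+32y^2+M\eta^2z^2
\le4\eta^2x^2+2M\eta^2(y^2+z^2)\le2\eta\sum_i\|Qh_i\|^2 ,
\]
so $a_*\ge1/\eta$. The matrix of one pass has trace
\[
(1-\eta)^2-4+(1-\eta)^M\big[(1-4/\eta)^2-4\big]<-3+16\eta^{-2}e^{-64/\eta^3}<-2 .
\]
It therefore has an eigenvalue of modulus greater than one.

Shuffling once does not repair this. Place many copies of the data set in mutually orthogonal planes, which leaves $a_*$ unchanged. A uniform permutation induces independent orders on the copies. As their number grows, the probability that some copy receives the unstable order tends to one.

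The same example shows the size of the new stability range. We have $2/L<\eta/2$, so $a_*$ exceeds $2/L$ by a factor of at least $2/\eta^2$, which is of order $\sqrt n$. At the gain $a_*/7$, the first two updates have norm at least $4/(7\eta^2)-1$. Reshuffled LMS is nevertheless mean-square stable by Theorem \ref{thm:main}.

\section{Conclusion and future work}
\label{sec:conclusion}

A gain bound computed from the second- and fourth-order sample moments remains valid, after division by six, when the same samples are processed by random reshuffling. Theorem \ref{thm:main} and Corollary \ref{cor:identity} give rates and error bounds for arbitrary residuals and for linearly dependent design elements. Theorem \ref{thm:block} extends the stability statement to block updates. Examples \ref{ex:loss} and \ref{ex:fixed} show that some reduction of the gain is necessary, and that a fixed or once-shuffled order admits no such guarantee.

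We have not determined the best universal factor for single samples, which lies in $[1/6,1)$, and we have not optimized $c_0$. Other open directions are sharp error bounds for reshuffled blocks, and quadratic losses with indefinite components, for which the proof of \eqref{eq:key} does not apply.

\end{document}
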